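\documentclass[a4paper,10pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\title{A short proof of the sufficient stochastic maximum principle\\
for regime-switching diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Donnelly's sufficient maximum principle for
regime-switching diffusions, under the original concavity and
square-integrability assumptions. One difference quotient replaces the
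supporting hyperplane argument, and the rewards of two controls are compared
path by path, so that expectations are taken only once.
\end{abstract}

\section{Introduction}

This note simplifies the proof of the sufficient stochastic maximum principle
of \citet[Theorem~4.1]{donnelly}. The principle says that a control of a
regime-switching diffusion which maximizes the Hamiltonian is optimal, provided
that the terminal reward and the maximized Hamiltonian are concave in the state
and that the adjoint processes satisfy three integrability conditions. We prove
it under the same hypotheses, after correcting a misprinted transpose in the
adjoint equation (Remark~\ref{rmk:transpose}).

The concavity condition is Arrow's; see \citet{arrowkurz} and
\citet{seierstad} for the deterministic theory. Donnelly's proof expands the
expected running and terminal rewards separately, and refers to
\citet{framstad} for the decisive inequality. That inequality is obtained by
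taking a supergradient of the maximized Hamiltonian and identifying it with the
gradient in the adjoint equation. The extensions of \citet{deshpande} and
\citet{pamen} refer to the same argument, and \citet[Proposition~3.2]{yeshi}
give a recent version of it in full. \citet{lizheng} and \citet{ding} use
Clarke's generalized gradients, and assume joint concavity (or convexity) in
the state and the control.

Our proof keeps the classical integration by parts, but needs neither the
supergradient nor the separate expectations. We bound the reward of any
admissible control, almost surely, by the reward of the candidate plus a random
variable of mean zero. The running and terminal rewards are both handled by one
two-line inequality. This inequality is not new: it is a form of the envelope
lemma of \citet{benveniste}. The observation that one-sided derivatives can
replace a separation theorem in that lemma comes from
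\citet[Corollary~3]{milgrom}, as \citet{oyama} points out. Comparing rewards
path by path after a martingale correction is familiar from duality methods;
see \citet{rogers} and the gradient penalties of \citet{brown}. What we offer
is the shorter proof of the maximum principle that these ideas allow.

Sections~\ref{sec:model} and~\ref{sec:problem} recall the model and the control
problem. The theorem and its whole proof are in Section~\ref{sec:smp}.
Section~\ref{sec:earlier} compares the proof with the earlier ones.

\section{The regime-switching diffusion model} \label{sec:model}

Fix a horizon $T\in(0,\infty)$. Let $W$ be an $N$-dimensional Brownian motion
and let $\alpha$ be a continuous-time Markov chain on $I=\{1,\dots,D\}$, with
generator $(g_{ij})$ and a fixed initial state. Write $\{\mathcal F_t\}$ for
the augmented filtration which they generate. As usual, the Brownian and Markov
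properties are understood relative to $\{\mathcal F_t\}$.

For $i\ne j$, let $N_{ij}(t)$ be the number of jumps of $\alpha$ from $i$ to
$j$ during $(0,t]$. Then
\[
 M_{ij}(t):=N_{ij}(t)-\int_0^t g_{ij}\mathbf 1_{\{\alpha(s_-)=i\}}\ud s
\]
is a square-integrable martingale \citep[Lemma~IV.21.12]{rogerswilliams}. Its
paths have finite variation, so its bracket with any continuous semimartingale
is zero.

We use two standard facts of stochastic calculus
\citep[Chapters~II and~IV]{protter}.
\begin{itemize}
\item[(a)] \emph{Integration by parts.} If $Y$ and $p$ are $\R^N$-valued
semimartingales and $Y$ is continuous, then
\[
 \mathrm d\big(Y^\top p\big)(t)=Y^\top(t)\ud p(t)+p^\top(t_-)\ud Y(t)
 +\sum_{n=1}^N\mathrm d[Y_n,p_n](t).
\]
\item[(b)] \emph{Mean of a stochastic integral.} If $Z$ is a square-integrable
martingale and $\xi$ is previsible with
$\E\int_0^T\xi^2\ud\langle Z\rangle<\infty$, then $\int_0^T\xi\ud Z$ is
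integrable and has mean zero. When $Z$ is a Brownian motion, $\xi$ need only be
progressively measurable.
\end{itemize}
A c\`adl\`ag path has at most countably many jumps, so we may ignore left
limits in integrals against $\mathrm dt$ and $\mathrm dW$.

\section{The control problem} \label{sec:problem}

A \emph{control} is an adapted c\`adl\`ag process $u$ with values in a given
set $\U\subseteq\R^P$. Its \emph{state process} $X=X^{(u)}$ solves
\begin{equation} \label{eq:state}
 \mathrm dX(t)=b(t,X(t),u(t),\alpha(t_-))\ud t
 +\sigma(t,X(t),u(t),\alpha(t_-))\ud W(t),\qquad X(0)=x_0,
\end{equation}
where $b$ and $\sigma$ are continuous, with values in $\R^N$ and
$\R^{N\times N}$. Its \emph{reward} is the random variable
\[
 R(u):=\int_0^T f(t,X(t),u(t),\alpha(t))\ud t+h(X(T),\alpha(T)),
\]
where $f$ is continuous and $h(\cdot,i)\in C^1(\R^N)$ for each $i\in I$.

The class $\A$ of \emph{admissible} controls consists of those $u$ for which,
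from every starting point, \eqref{eq:state} has a unique strong solution and
$J(u):=\E R(u)$ exists in $[-\infty,\infty)$. From now on $x_0\in\R^N$ is
fixed. A control $\hat u\in\A$ is \emph{optimal} if $J(u)\le J(\hat u)$ for all
$u\in\A$.

The \emph{Hamiltonian} is
\begin{equation} \label{eq:ham}
 \Ham(t,x,v,i,p,q):=f(t,x,v,i)+b^\top(t,x,v,i)\,p
 +\tr\big(\sigma^\top(t,x,v,i)\,q\big),
\end{equation}
and it is assumed to be differentiable in $x$. The \emph{adjoint equation} of a
control $u$ is
\begin{equation} \label{eq:adjoint}
\left\{
\begin{aligned}
 \mathrm dp(t)&=-\nabla_x\Ham(t,X(t),u(t),\alpha(t),p(t),q(t))\ud t
   +q(t)\ud W(t)+\sum_{j\ne i}\eta_{ij}(t)\ud M_{ij}(t),\\
 p(T)&=\nabla_x h(X(T),\alpha(T)),
\end{aligned}
\right.
\end{equation}
the sum being over ordered pairs of distinct states. The unknowns are an
adapted c\`adl\`ag process $p$ in $\R^N$, a progressively measurable process
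$q$ in $\R^{N\times N}$, and previsible processes
$\eta_{ij}=(\eta_{ij}^{(1)},\dots,\eta_{ij}^{(N)})^\top$. It is part of the
meaning of a solution of \eqref{eq:state} or \eqref{eq:adjoint} that the
integrals exist. In particular, almost surely, the drifts are integrable and
the Brownian integrands are square-integrable over $[0,T]$.

\begin{rmk} \label{rmk:transpose}
In \citet{donnelly} the Brownian term of \eqref{eq:adjoint} is printed as
$q^\top\mathrm dW$. The calculations there treat it as $q\ud W$, which is the
form that matches \eqref{eq:ham} and the one adopted by \citet{lizheng}. The
two agree when $N=1$. Remark~\ref{rmk:counter} shows that the correction is
necessary in general.
\end{rmk}

\section{Sufficient stochastic maximum principle} \label{sec:smp}

When comparing a control $u$ with a candidate $\hat u$, we write $X$ and
$\hat X$ for their state processes and set
\[
 Y(t):=X(t)-\hat X(t),\qquad
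 \Delta b(t):=b(t,X(t),u(t),\alpha(t))-b(t,\hat X(t),\hat u(t),\alpha(t)).
\]
The differences $\Delta\sigma$ and $\Delta f$ are defined in the same way.

\begin{thm}[\citealp{donnelly}] \label{thm:main}
Let $\hat u\in\A$ and let $(\hat p,\hat q,\hat\eta)$ solve its adjoint equation
\eqref{eq:adjoint}. Assume that, for every $u\in\A$, the three quantities
\begin{equation} \label{eq:int}
 \E\int_0^T\|\Delta\sigma^\top\hat p\|^2\ud t,\qquad
 \E\int_0^T\|\hat q^\top Y\|^2\ud t,\qquad
 \sum_{n=1}^N\sum_{j\ne i}\E\int_0^T
   \big|Y_n\hat\eta^{(n)}_{ij}\big|^2\ud\langle M_{ij}\rangle
\end{equation}
are finite. Assume also that, almost surely, for all $t\in[0,T]$ and $i\in I$:
\begin{enumerate}
\item $\hat u(t)$ maximizes
$v\mapsto\Ham(t,\hat X(t),v,\alpha(t),\hat p(t),\hat q(t))$ over $\U$;
\item $h(\cdot,i)$ is concave;
\item $\hat\Ham(x):=\max_{v\in\U}\Ham(t,x,v,i,\hat p(t),\hat q(t))$ exists and
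is concave in $x\in\R^N$.
\end{enumerate}
Then $J(u)\le J(\hat u)$ for every $u\in\A$.
\end{thm}

Concavity enters the proof only through the next inequality.

\begin{lem} \label{lem:tangent}
Let $\varphi\le\Phi$ be real functions on $\R^N$, with $\Phi$ concave. If
$\varphi(z)=\Phi(z)$ and $\varphi$ is differentiable at $z$, then
$\Phi(z+y)-\Phi(z)\le y^\top\nabla\varphi(z)$ for all $y\in\R^N$.
\end{lem}

\begin{proof}
For $\varepsilon>0$, concavity gives
$\varepsilon\Phi(z+y)+\Phi(z-\varepsilon y)\le(1+\varepsilon)\Phi(z)$. Hence
\[
 \Phi(z+y)-\Phi(z)
 \le\frac{\Phi(z)-\Phi(z-\varepsilon y)}{\varepsilon}
 \le\frac{\varphi(z)-\varphi(z-\varepsilon y)}{\varepsilon}
 \xrightarrow[\varepsilon\downarrow0]{}y^\top\nabla\varphi(z).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $u\in\A$. Put $H_t(x,v):=\Ham(t,x,v,\alpha(t),\hat p(t),\hat q(t))$ and,
suppressing the time argument,
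\[
 \kappa:=Y^\top\nabla_xH_t(\hat X,\hat u)-\Delta b^\top\hat p
 -\tr(\Delta\sigma^\top\hat q).
\]
We have $Y(0)=0$, $\mathrm dY=\Delta b\ud t+\Delta\sigma\ud W$ and
$\sum_n\mathrm d[Y_n,\hat p_n]=\tr(\Delta\sigma^\top\hat q)\ud t$. So by (a)
and \eqref{eq:adjoint} the drift of $Y^\top\hat p$ is $-\kappa$, and
\[
 L:=\int_0^T\kappa\ud t+Y^\top(T)\hat p(T)
 =\int_0^T\big(\hat p^\top\Delta\sigma+Y^\top\hat q\big)\ud W
 +\sum_{n=1}^N\sum_{j\ne i}\int_0^TY_n\hat\eta^{(n)}_{ij}\ud M_{ij}.
\]
By (b) and \eqref{eq:int}, $L$ is integrable with mean zero.

Now fix $(\omega,t)$ and take $i=\alpha(t)$ in condition~3. The function
$H_t(\cdot,\hat u)$ lies below $\hat\Ham$, and by condition~1 the two agree at
$\hat X$. Lemma~\ref{lem:tangent} gives
\[
 H_t(X,u)-H_t(\hat X,\hat u)\le\hat\Ham(X)-\hat\Ham(\hat X)
 \le Y^\top\nabla_xH_t(\hat X,\hat u),
\]
which by \eqref{eq:ham} says that $\Delta f\le\kappa$. The lemma with
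$\varphi=\Phi=h(\cdot,\alpha(T))$ gives
\[
 h(X(T),\alpha(T))-h(\hat X(T),\alpha(T))\le Y^\top(T)\hat p(T).
\]
Integrating the first bound over $[0,T]$ and adding the second, we get
\begin{equation} \label{eq:pathwise}
 R(u)\le R(\hat u)+L\quad\text{a.s.}
\end{equation}
Taking expectations yields $J(u)\le J(\hat u)$.
\end{proof}

\begin{rmk}
The null sets in conditions~1 and~3 may be allowed to depend on $t$. Indeed,
$\Delta f$ and $\kappa$ are jointly measurable, so Fubini's theorem then shows
that, almost surely, $\Delta f\le\kappa$ for almost every $t$. This is enough
for \eqref{eq:pathwise}.
\end{rmk}

\section{Connection to earlier proofs} \label{sec:earlier}

The difficulty in Theorem~\ref{thm:main} is that concavity is assumed of
$\hat\Ham$, while the adjoint equation contains the gradient of another
function, $H_t(\cdot,\hat u)$, which need not be concave. The argument of
\citet{framstad} links the two as follows. The supporting hyperplane theorem
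supplies a supergradient $\theta$ of $\hat\Ham$ at $\hat X$. The auxiliary
function $x\mapsto H_t(x,\hat u)-\theta^\top x$ is shown to have a maximum at
$\hat X$. The first-order condition then identifies $\theta$ with
$\nabla_xH_t(\hat X,\hat u)$. The tangent inequality for $h$ is invoked
separately.

Lemma~\ref{lem:tangent} replaces all of this, and its proof is about as long as
the usual proof of the tangent inequality for $h$ alone. The usual proof takes
the difference quotient at $z+\varepsilon y$, where $\varphi\le\Phi$ gives a
bound in the wrong direction. At $z-\varepsilon y$ it gives a bound in the
right direction, so there is no supergradient to construct or to identify.

The second saving is the almost sure inequality \eqref{eq:pathwise}. The proof
in \citet{donnelly} computes $\E\int_0^T\Delta f\ud t$ and
$\E\big(Y^\top(T)\hat p(T)\big)$ separately and then cancels the terms in $b$
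and $\sigma$. Here these expectations are never formed, so their existence does
not have to be checked, and the value $J=-\infty$ needs no special treatment.

\begin{rmk}
The hypotheses do not in fact ensure that the separate expectations exist. Take
$N=1$, $\U=\R$, $b=v$, $\sigma=0$, $f=-v$ and $h=x$. Every control has reward
$x_0$ and is admissible. Theorem~\ref{thm:main} applies to $\hat u=0$, with
$(\hat p,\hat q,\hat\eta)=(1,0,0)$ and $H_t\equiv0$. For
$u(t)=\mathbf 1_{\{t\ge T/2\}}/W(T/2)$, however,
\[
 Y(T)\hat p(T)=-\int_0^T\Delta f\ud t=\frac{T}{2W(T/2)}
\]
has no expectation. Inequality \eqref{eq:pathwise} holds with $L=0$.
\end{rmk}

\begin{rmk} \label{rmk:counter}
With $q^\top\mathrm dW$ in \eqref{eq:adjoint} and \eqref{eq:ham} unchanged, the
theorem would be false. Take $N=2$, $\U=[0,1]$, $x_0=0$, $f=0$, $h=-x_1^2/2$,
and the dynamics $\mathrm dX_1=u\ud W_2$, $\mathrm dX_2=0$. For $\hat u=1$ the
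transposed equation is solved by $\hat p=(-W_2,0)^\top$, $\hat\eta=0$ and the
matrix $\hat q$ whose only nonzero entry is $\hat q_{21}=-1$. Then
$H_t(x,v)=v\hat q_{12}=0$ and all the hypotheses hold, yet
$J(\hat u)=-T/2<0=J(0)$.
\end{rmk}

\end{document}
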